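# GE-ADMM: Private Distributed Learning with Optimal Error for Every Convex Objective, and the Price of Adapting to It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) lets several agents fit one model by exchanging messages, and Gaussian noise makes these messages differentially private. For convex Lipschitz losses with $D$ parameters, the best general error bound has order $c_w\sigma\sqrt D$, where $c_w$ bounds the norm of a minimizer and $\sigma$ is the total noise level. Smaller bounds are known under particular structural assumptions. We replace $c_w\sigma\sqrt D$ by the *Gaussian envelope* $\mathcal E(F)$, a quantity defined for every convex objective $F$. It is at most $2c_w\sigma\sqrt D$ and is often free of the dimension. Our algorithm, GE-ADMM, approaches it at rate $O(1/t)$ without smoothness or a trusted aggregator. For every $F$, we prove under concentrated privacy that $\mathcal E(F)$ is, up to a universal constant, the minimax error over the objectives dominated by a rotation of $F$. A second algorithm needs no knowledge of the shape of $F$ and has error $\mathcal E(F)+O(c_w\sigma D^{1/4})$. We prove that this fourth-root term is unavoidable.

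**Index Terms.** Distributed learning, ADMM, differential privacy, Moreau envelope, minimax optimality, adaptation.

## I. Introduction

In distributed learning, agents keep their records and share only intermediate results. Those results still carry information about the records, so an agent who does not trust the aggregator must randomize every message. The basic question is how much accuracy this costs.

Huang, Hu, Guo, Chan-Tin and Gong [1] gave an explicit answer for their algorithm DP-ADMM. Their main theorem covers non-smooth convex objectives. It has an optimization term of order $1/\sqrt t$ and a privacy term proportional to $\sqrt D$. Lowy and Razaviyayn [2] improved the dependence on the numbers of agents and iterations. They obtained error $\tilde O(c_w\sigma\sqrt D)$, which is optimal in the worst case up to logarithms.

The worst case can be far from the truth for a given objective. The factor $\sqrt D$ can be reduced for generalized linear models [3]–[5], for gradients close to a subspace [6], and for Hessians of small trace [7]. Each of these is a sufficient condition. None says what error is achievable for an arbitrary convex objective, or what is lost when its structure is unknown.

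We answer both questions under the hypotheses of [1]. Our contributions are the following.

1. We give a private ADMM with error at most $\mathcal E(F)+O(c_wL/t)$, where $L$ is the Lipschitz constant of $F$ (Theorem 2). Theorem 3 is an accelerated version for smooth objectives.
2. We prove a matching lower bound for every convex objective. It holds against all interactive protocols and loses no logarithmic factor under concentrated privacy (Theorem 5).
3. We give an algorithm that uses only the constants required in [1] and has error $\mathcal E(F)+O(c_w\sigma D^{1/4})$ (Theorem 4). We show that the second term is necessary (Theorem 6).
4. For multi-class linear models, we remove the dependence on the number of features and reduce the dependence on the number of classes $p$ from $\sqrt p$ to $\ln^{1/4}(2p)$.

Section II states the problem and Section III gives the algorithms. Sections IV and V analyze privacy and accuracy. Section VI evaluates the bounds on examples, Section VII reviews related work, and Section VIII concludes. The longer proofs are in the appendices.

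## II. Problem Statement

### A. Problem Setting

There are $n$ agents and an aggregator, and agent $i$ holds $m_i$ records. A model is a $d\times p$ matrix, viewed as a vector in Euclidean $\mathbb R^D$ with $D=dp$. We identify a record with its loss function $\ell_{i,j}$. The objective is

$$F(w)=\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\ell_{i,j}(w)+\lambda R(w),\qquad w\in\mathbb R^D .$$

As in [1, Theorem 3], each loss is convex and $c_1$-Lipschitz, the public regularizer $R$ is convex and $c_2$-Lipschitz, and $F$ has a minimizer $w^*$ with $\|w^*\|\le c_w$.

Put $L=nc_1+\lambda c_2$ and $F_{\min}=F(w^*)$, and let $F^*$ be the convex conjugate of $F$. The *error* of an output $\hat w$ is $\mathbb EF(\hat w)-F_{\min}$. All agents adopt the same output in our algorithms, so the consensus penalty included in the criterion of [1] is zero.

### B. Privacy Concern

A *protocol* consists of finitely many messages. Each is drawn from a law that depends on the earlier messages and on the sender's own data. The output is the aggregator's last message, and the adversary sees the entire transcript.

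**Definition 1.** Let $P,P'$ range over the transcript laws of inputs that differ in one record. A protocol is $(\epsilon,\delta)$-*DP* if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is $\zeta$-*zCDP* [8] if the Rényi divergence of order $\alpha$ between $P$ and $P'$ is at most $\alpha\zeta$ for all $\alpha>1$.

We use four facts from [8]:

- Adding $\mathcal N(0,s^2\mathrm I)$ to a statistic of $l_2$ sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP.
- The parameters add under adaptive composition.
- If $k$ records change, $\zeta$ becomes $k^2\zeta$.
- $\zeta$-zCDP implies $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\delta)$-DP.

For a total budget $\zeta$, define

$$\sigma_i^2=\frac{2c_1^2}{m_i^2\zeta},\qquad \sigma^2=\sum_{i=1}^n\sigma_i^2. \tag{1}$$

The moments accountant calculation in [1] says that $t$ iterations of DP-ADMM, each $(\epsilon,\delta)$-DP, are $\zeta$-zCDP with $\zeta=t\epsilon^2/(4\ln(1.25/\delta))$. In this notation, the bound of [1, Theorem 3] is

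$$\sqrt2\,c_w\sum_{i=1}^n\sqrt{D\sigma_i^2+\frac{L^2}{n^2t}}+O(1/t). \tag{2}$$

## III. ADMM with Differential Privacy

### A. The Gaussian Envelope

The proof of (2) compares the iterates with the fixed point $w^*$, so it pays for noise in every direction. We compare them with a point that moves with the noise wherever moving is cheap.

**Definition 2.** For $Z\sim\mathcal N(0,\mathrm I_D)$ and $\eta>0$, let

$$\mathcal E_\eta(F)=\mathbb E\min_{u}\Big\{F(u)-F_{\min}+\frac{\|u-2\eta\sigma Z\|^2}{2\eta}\Big\},\qquad \mathcal E(F)=\inf_{\eta>0}\mathcal E_\eta(F).$$

The minimum is the Moreau envelope of $F-F_{\min}$ at a Gaussian point. Choosing $u=w^*+2\eta\sigma AZ$ for a matrix $A$ gives

$$\mathcal E_\eta(F)\le\frac{c_w^2}{2\eta}+\mathbb E\big[F(w^*+2\eta\sigma AZ)-F_{\min}\big]+2\eta\sigma^2\|\mathrm I-A\|_{\rm F}^2. \tag{3}$$

We note three properties.

- Taking $A=0$ gives $\mathcal E(F)\le2c_w\sigma\sqrt D$.
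- Taking $u=0$ and $\eta\to0$ gives $\mathcal E(F)\le F(0)-F_{\min}$.
- Multiplying $\sigma$ by $\theta\ge1$ multiplies $\mathcal E(F)$ by at most $\theta$, as one sees by replacing $\eta$ with $\eta/\theta$.

### B. Our Approach

Write $F=\sum_j\phi_j$, with one term for each record and one for the regularizer. A record of agent $i$ contributes its loss divided by $m_i$, which has Lipschitz constant $L_j=c_1/m_i$. The aggregator holds the term $\lambda R$, with $L_j=\lambda c_2$, and drops it if $\lambda c_2=0$. Thus $\sum_jL_j=L$.

Both algorithms use weights $\omega_1,\dots,\omega_t>0$ with sum 1 and the following step.

**Release step at iteration $k$.** Each term $j$ has a vector $\gamma_j^k$. Agent $i$ sends the sum of its vectors plus fresh noise $\mathcal N(0,(\sigma_i^2/\omega_k)\mathrm I)$. The aggregator adds these messages and its own vector, obtaining

$$\tilde g^k=g^k+\xi^k,\qquad g^k=\sum_j\gamma_j^k,\qquad \xi^k\sim\mathcal N\big(0,(\sigma^2/\omega_k)\mathrm I\big).$$

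**Algorithm 1 (GE-ADMM).** Fix a public $\eta>0$. Set $\omega_k=1/t$, $\rho=t/(2\eta)$, $\rho_j=\rho L_j/L$, and $\gamma_j^0=g^0=\tilde g^0=0$. For $k=1,\dots,t$:

1. The aggregator broadcasts
$$w^k=-\eta\Big(\sum_{l=1}^{k-1}\omega_l\tilde g^l+\omega_k\tilde g^{k-1}\Big). \tag{4}$$
2. The holder of each term $j$ computes
$$x_j^k=\arg\min_x\Big\{\phi_j(x)-\langle\gamma_j^{k-1},x-w^k\rangle+\frac{\rho_j}2\|x-w^k\|^2\Big\},$$
$$\gamma_j^k=\gamma_j^{k-1}-\rho_j(x_j^k-w^k).$$
3. The release step is performed.

The output is $\hat w=\sum_k\omega_kw^k$.

Without noise, this is consensus ADMM with one block per record and a proximal term in the aggregator's update.

### C. An Approach without Tuning

The best $\eta$ depends on the shape of $F$. Our second algorithm adjusts its step size from the transcript. With $y_+=\max\{y,0\}$, define

$$\Psi(S)=\sqrt2\,c_w\Big((\|S\|^2-\sigma^2D)_+^2+\sigma^4D\Big)^{1/4},\qquad \Psi_k(S)=\mathbb E\,\Psi\big(S+\sigma\sqrt{1-k/t}\,Z\big).$$

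Each $\Psi_k$ is radial and is given by a one-dimensional integral.

**Algorithm 2.** Set $\omega_k=1/t$ and $S_0=0$. For $k=1,\dots,t$:

1. The aggregator broadcasts $w^k=-\nabla\Psi_{k-1}(S_{k-1})$.
2. The holder of each term $j$ selects $\gamma_j^k\in\partial\phi_j(w^k)$ by a fixed rule.
3. The release step is performed, and $S_k=S_{k-1}+\tilde g^k/t$.

The output is $\hat w=\frac1t\sum_kw^k$.

## IV. Privacy Guarantee

### A. $L_2$-norm Sensitivity

**Lemma 1.** In either algorithm, given the earlier messages, the sum computed by agent $i$ has sensitivity at most $2c_1/m_i$.

*Proof.* In Algorithm 1, optimality of $x_j^k$ means that $\gamma_j^k\in\partial\phi_j(x_j^k)$. So in both algorithms $\gamma_j^k$ is a subgradient of $\phi_j$, and $\|\gamma_j^k\|\le L_j$. This vector is determined by $\phi_j$ and the broadcasts. Changing one record therefore changes only one summand. ∎

### B. Total Privacy Leakage

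**Theorem 1.** Both algorithms are $\zeta$-zCDP for every $t$. If $\epsilon\le1\le\ln(1/\delta)$ and $\zeta=\epsilon^2/(9\ln(1/\delta))$, they are $(\epsilon,\delta)$-DP.

*Proof.* Change a record of agent $i$. By Lemma 1 and (1), its $k$-th message is $\omega_k\zeta$-zCDP given the past. All other messages keep their conditional laws. Composition and the conversion in Section II-B finish the proof. ∎

## V. Convergence Analysis

### A. Non-Smooth Convex Objective Function

We first bound the quantity

$$Q=\sum_{k=1}^t\Big(\omega_k\big[\langle g^k,w^k\rangle-F^*(g^k)\big]-\eta\omega_k^2\|g^k-g^{k-1}\|^2\Big).$$

**Lemma 2.** Let $w^k$ follow (4), and let each $g^k$ be a square-integrable function of $\xi^1,\dots,\xi^{k-1}$. Put $\theta_1=0$ and $\theta_k=\omega_k/\sqrt{\omega_{k-1}}$ for $k\ge2$. If all $\theta_k\le1$ and $\sum_k\theta_k^2\le3/2$, then
$$\mathbb EQ\le F_{\min}+\mathcal E_\eta(F).$$

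*Proof.* See Appendix A.

**Theorem 2.** For all $t\ge1$ and $\eta>0$, Algorithm 1 satisfies

$$\mathbb EF(\hat w)-F_{\min}\le\mathcal E_\eta(F)+\frac{\eta L^2}{t^2}. \tag{5}$$

The infimum of the right side over $\eta$ is at most $\mathcal E(F)+\sqrt2\,c_wL/t$.

*Proof.* See Appendix B.

If we use only (3) with $A=0$ and optimize $\eta$, then (5) becomes $c_w\sqrt{4D\sigma^2+2L^2/t^2}$. For equal dataset sizes this already improves the privacy term of (2) by order $\sqrt n$, and it recovers the worst-case rate of [2]. The new content is the replacement of that rate by $\mathcal E(F)$.

### B. Smooth Convex Objective Function

Suppose the terms $\phi_j$ are differentiable and $\nabla F$ is $\beta$-Lipschitz. Here $R$ need not be Lipschitz. In Algorithm 1, use $\omega_k=2(k+1)/(t(t+3))$ and replace step 2 by

$$\gamma_j^k=\nabla\phi_j(\bar w^k),\qquad \bar w^k=\frac1{W_k}\sum_{l\le k}\omega_lw^l,\qquad W_k=\sum_{l\le k}\omega_l .$$

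The proofs of Lemma 1 and Theorem 1 apply unchanged.

**Theorem 3.** If $t^2\ge18\eta\beta$, this variant has error at most $\mathcal E_\eta(F)+\beta c_w^2/t^2$.

*Proof.* See Appendix C.

### C. Objective Function of Unknown Shape

**Theorem 4.** Under the assumptions of Section II-A, for every $t\ge1$, Algorithm 2 satisfies

$$\mathbb EF(\hat w)-F_{\min}\le\mathcal E(F)+c_w\sigma D^{1/4}\Big(4+\frac{5L^2}{\sigma^2t}\Big).$$

*Proof.* See Appendix D.

With $t\ge L^2/\sigma^2$, a single algorithm therefore has error at most $\mathcal E(F)+9c_w\sigma D^{1/4}$ on all problems. It needs more iterations than Algorithm 1, but the agents compute only subgradients.

### D. Optimality

In this subsection all $m_i$ equal $m$ and there is no regularizer. We call a protocol *admissible* in either of two cases.

- **(A)** It is $\zeta$-zCDP with $\zeta\le1/10$.
- **(B)** It is $(\epsilon,\delta)$-DP with $\epsilon\le1/10$ and $\delta\le\epsilon/(300n^2)$, and $n\ge D$. In this case we define $\sigma$ by (1) with $\zeta=200\epsilon^2$.

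Both lower bounds rest on a limit on how much a transcript can reveal about a function added to the objective.

**Lemma 3.** Fix an admissible protocol and an input whose losses are $c_1/2$-Lipschitz, with objective $F_0$ and transcript law $P_0$. Let $h$ be convex and $\kappa$-Lipschitz, where $0<\kappa\le\min\{nc_1,2\sigma\sqrt D\}$. One can add to each loss a random nonnegative multiple of $h$, itself $c_1/2$-Lipschitz, so that the following hold.

1. The new objective is $F_0+\tau h$, and $\tau\in[1/128,1]$ with probability at least $7/8$.
2. The new transcript law $P$, averaged over the random input, is within total variation $1/64$ of a law $P'$ with
$$\mathrm{KL}(P'\|P_0)\le I:=\max\{1/10,\;2\kappa^2/\sigma^2\}.$$

*Proof.* See Appendix E.

Let $\Phi$ be any convex $nc_1$-Lipschitz function on $\mathbb R^D$ that attains the minimum value 0. Let $\mathcal C(\Phi)$ be the set of inputs whose objective satisfies $F(w)-F_{\min}\le\Phi(Uw)$ for some orthogonal $U$ and all $w$.

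**Theorem 5.** For every such $\Phi$, every admissible protocol satisfies

$$\sup_{\mathcal C(\Phi)}\big(\mathbb EF(\hat w)-F_{\min}\big)\ge2^{-19}\,\mathcal E(\Phi).$$

*Proof.* See Appendix F.

By rotation invariance of $Z$, we have $\mathcal E_\eta(F)\le\mathcal E_\eta(\Phi)$ throughout $\mathcal C(\Phi)$. So $\eta$ can be chosen from $\Phi$ alone. In case (A), Theorems 2 and 5 show that **the minimax error on $\mathcal C(\Phi)$ lies between $2^{-19}\mathcal E(\Phi)$ and $\mathcal E(\Phi)$**, for all $\Phi$, $n$, $m$ and $D$. In case (B) with $\delta>0$, the bounds match within a factor $O(\sqrt{\ln(1/\delta)})$.

The protocol in Theorem 5 may know $\Phi$. Without that knowledge, the additional term in Theorem 4 is necessary.

**Theorem 6.** There are universal constants $c,C>0$ with the following property. Let $K\ge1$, $c_w>0$, $D\ge CK^6$ and $\sigma D^{1/4}\le nc_1$. For every admissible protocol there is an input with a minimizer of norm $c_w$ on which

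$$\mathbb EF(\hat w)-F_{\min}>K\,\mathcal E(F)+\frac{c}{\sqrt K}\,c_w\sigma D^{1/4}.$$

*Proof.* See Appendix G.

If $\sigma D^{1/4}>nc_1$, the output 0 already has error below $c_w\sigma D^{1/4}$. We have not tried to optimize the constants in either lower bound.

## VI. Performance Evaluation

We evaluate the bounds analytically, with no regularizer and all $m_i=m$. Thus $L=nc_1$.

### A. Multi-Class Margin Losses

Let each loss be $\varphi(w^\top a)$, where $\|a\|\le1$ and $\varphi$ depends on the label. Assume $\varphi$ is convex and $c_1$-Lipschitz for the $l_\infty$ norm. The multi-class hinge and logistic losses qualify with $c_1=2$. Since $\mathbb E\|Z^\top a\|_\infty\le\sqrt{2\ln(2p)}$, taking $A=\mathrm I$ in (3) gives

$$\mathcal E(F)\le2c_w\sqrt{L\sigma}\,\big(2\ln(2p)\big)^{1/4}.$$

Put $\nu=\sigma/L=\sqrt{2/(nm^2\zeta)}$. The table lists the errors for large $t$, in units of $c_wL$ and up to constants.

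| Method | Error |
|---|---|
| DP-ADMM [1] | $\nu\sqrt{ndp}$ |
| Worst-case optimal method [2], up to logarithms | $\nu\sqrt{dp}$ |
| Algorithm 1 | $\min\{\nu\sqrt{dp},\ \sqrt\nu\,\ln^{1/4}(2p)\}$ |
| Algorithm 2, not told the form of the loss | $\min\{\nu\sqrt{dp},\ \sqrt\nu\,\ln^{1/4}(2p)\}+\nu(dp)^{1/4}$ |

At $dp=\nu^{-2}$ the first two bounds are trivial, while the last two are $\tilde O(\sqrt\nu)$.

This gain does not come from a dominant subspace or from smoothness. The class contains $F(w)=L\|w-w^*\|_\infty$, which is not smooth and has $L$ times every coordinate vector as a subgradient. For any subspace of dimension $k\le D/2$, one of these subgradients lies at distance at least $L\sqrt{1-k/D}\ge L/\sqrt2$ from it. The bounds of [4] and [6] therefore give no saving for this objective, and [7] does not apply.

### B. Multi-Class Logistic Regression

With class probabilities $\pi$, the Hessian of one logistic loss has trace $\|a\|^2(1-\|\pi\|^2)\le1$. The heat equation then gives $\mathbb EF(w^*+sZ)-F_{\min}\le ns^2/2$. By (3) with $A=\mathrm I$,

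$$\mathcal E(F)\le\inf_{\eta>0}\Big\{\frac{c_w^2}{2\eta}+2n\eta^2\sigma^2\Big\}=\frac32\big(nc_w^4\sigma^2\big)^{1/3}.$$

This depends on neither $d$ nor $p$.

### C. Low-Rank Objectives

Suppose $F$ depends only on the projection of $w$ onto a $k$-dimensional subspace. Let $A$ project onto the orthogonal complement. Then (3) gives

$$\mathcal E(F)\le2c_w\sigma\sqrt k, \tag{6}$$

which recovers the rate of [4].

## VII. Related Work

**Private empirical risk minimization.** Bassily et al. [9] established the worst-case rates with a trusted curator. Jain and Thakurta [3] observed that unconstrained linear models tolerate large isotropic noise. Song et al. [4] proved rank bounds, and Arora et al. [5] found the optimal rates for Lipschitz generalized linear models up to logarithms. Li et al. [6] treated gradients that decay outside a sequence of subspaces. The closest upper-bound argument is that of Ma et al. [7], who compare Langevin iterates with a distribution over models and obtain bounds in terms of the Hessian. Lemma 2 also uses a random comparator, but couples it to the injected noise inside an accelerated method. We know of no earlier counterpart to Theorems 4–6.

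**Private distributed learning.** Private ADMM methods include [1] and [10]–[12]. Splitting by record appears in the work of Cyffers et al. [12]. The optimal worst-case rates without a trusted aggregator are due to Lowy and Razaviyayn [2] and, for heterogeneous population risk, to Gao et al. [13].

**Techniques.** The extrapolation in (4) and the multiplier inequality in Appendix B are standard in primal-dual methods [14]. The smooth variant follows optimistic online-to-batch acceleration [15]. Gaussian smoothing of a terminal potential comes from unconstrained online learning [16]. A similar fourth-root barrier is classical for adaptive confidence sets [17]. Lemma 3 combines group privacy [8], the contraction of mixtures used in local privacy [18], and the usual product form of transcript likelihoods.

## VIII. Conclusion

We have replaced the dimension term in the DP-ADMM guarantee by the Gaussian envelope of the objective. Under concentrated privacy, this quantity gives the minimax error of every class $\mathcal C(\Phi)$ up to a constant. Not knowing the class costs an additive term of order $c_w\sigma D^{1/4}$. Our lower bounds do not cover unequal dataset sizes, regularizers, or $(\epsilon,\delta)$-DP with fewer than $D$ agents. It also remains open whether Algorithm 2 can be made as fast as Algorithm 1.

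## Appendix A: Proof of Lemma 2

Put $G=\sum_k\omega_kg^k$ and $Z_k=-\sqrt{\omega_k}\,\xi^k/\sigma$, with $Z_0=0$. The vectors $Z_1,\dots,Z_t$ are independent standard Gaussians. Hence

$$Z=\sum_k\sqrt{\omega_k}Z_k=-\frac1\sigma\sum_k\omega_k\xi^k$$

is also standard Gaussian.

Substitute (4) into $\sum_k\omega_k\langle g^k,w^k\rangle$. The terms that contain no factor $\xi$ sum to

$$-\frac\eta2\|G\|^2+\frac\eta2\sum_k\omega_k^2\big(\|g^k\|^2-2\langle g^k,g^{k-1}\rangle\big).$$

For any vectors $g,g'$,

$$\|g\|^2-2\langle g,g'\rangle=2\langle g,g-g'\rangle-\|g\|^2\le2\|g-g'\|^2-\tfrac12\|g\|^2 .$$

The remaining terms are

$$-\eta\sum_{l<k}\omega_k\omega_l\langle g^k,\xi^l\rangle+\eta\sigma\sum_k\theta_k\langle\omega_kg^k,Z_{k-1}\rangle .$$

Since $\mathbb E\langle g^k,\xi^l\rangle=0$ for $l\ge k$, the first of these has expectation $\eta\sigma\mathbb E\langle G,Z\rangle$. Therefore

$$\mathbb EQ\le\mathbb E\Big[\eta\sigma\langle G,Z\rangle-\frac\eta2\|G\|^2+\sum_k\Big(\eta\sigma\theta_k\langle\omega_kg^k,Z_{k-1}\rangle-\frac\eta4\|\omega_kg^k\|^2-\omega_kF^*(g^k)\Big)\Big]. \tag{7}$$

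Let $u(z)$ be the minimizer in Definition 2 when $Z=z$. It is a Lipschitz function of $z$. Put

$$v(z)=u(z)-2\eta\sigma z,\qquad \bar u=\mathbb Eu(Z)=\mathbb Ev(Z),\qquad V=\mathbb E\|v(Z)-\bar u\|^2 .$$

At iteration $k$ we compare with the convex combination

$$u_k=\tfrac12u(Z)+\tfrac{\theta_k}2u(Z_{k-1})+\tfrac{1-\theta_k}2\bar u .$$

Convexity and Jensen's inequality give $\mathbb EF(u_k)\le\mathbb EF(u(Z))$. The inequality $-F^*(g^k)\le F(u_k)-\langle g^k,u_k\rangle$ holds for every outcome, so the dependence of $u_k$ on later noise is harmless. Inserting it in (7) gives

$$\begin{aligned}\mathbb EQ\le{}&\mathbb EF(u(Z))+\mathbb E\Big[-\tfrac12\langle G,v(Z)+\bar u\rangle-\tfrac\eta2\|G\|^2\Big]\\&+\sum_k\mathbb E\Big[-\tfrac{\theta_k}2\langle\omega_kg^k,v(Z_{k-1})-\bar u\rangle-\tfrac\eta4\|\omega_kg^k\|^2\Big].\end{aligned}$$

Completing each square, we obtain

$$\mathbb EQ-\mathbb EF(u(Z))\le\frac{4\|\bar u\|^2+V}{8\eta}+\frac V{4\eta}\sum_k\theta_k^2\le\frac{\|\bar u\|^2+V}{2\eta}=\frac{\mathbb E\|v(Z)\|^2}{2\eta}.$$

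By the definitions of $u$ and $v$, this is the claim. ∎

## Appendix B: Proof of Theorem 2

Since $\gamma_j^k\in\partial\phi_j(x_j^k)$, we have $x_j^k\in\partial\phi_j^*(\gamma_j^k)$. So for every $y$,

$$\langle y,w^k\rangle-\phi_j^*(y)\le\langle\gamma_j^k,w^k\rangle-\phi_j^*(\gamma_j^k)+\langle y-\gamma_j^k,w^k-x_j^k\rangle .$$

Because $w^k-x_j^k=(\gamma_j^k-\gamma_j^{k-1})/\rho_j$, the last term equals

$$\frac1{2\rho_j}\big(\|y-\gamma_j^{k-1}\|^2-\|y-\gamma_j^k\|^2-\|\gamma_j^k-\gamma_j^{k-1}\|^2\big).$$

Average over $k$ and take $y\in\partial\phi_j(\hat w)$, so that $\|y\|\le L_j$. This gives

$$\phi_j(\hat w)\le\frac1t\sum_k\big[\langle\gamma_j^k,w^k\rangle-\phi_j^*(\gamma_j^k)\big]+\frac{L_j^2-\sum_k\|\gamma_j^k-\gamma_j^{k-1}\|^2}{2\rho_jt}.$$

Now sum over $j$, using

$$\sum_j\phi_j^*(\gamma_j^k)\ge F^*(g^k),\qquad \sum_j\frac{L_j^2}{\rho_j}=\frac{L^2}\rho,\qquad \sum_j\frac{\|\gamma_j^k-\gamma_j^{k-1}\|^2}{\rho_j}\ge\frac{\|g^k-g^{k-1}\|^2}\rho .$$

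The last inequality is Cauchy–Schwarz. As $1/(2\rho t)=\eta/t^2$, we get $F(\hat w)\le Q+\eta L^2/t^2$. Lemma 2 applies because $\theta_k^2\le1/t$, and (5) follows.

For the second claim, let $\eta_0=c_wt/(\sqrt2L)$ and fix any $\eta$. If $\eta\le\eta_0$, then $\eta L^2/t^2\le c_wL/(\sqrt2t)$. If $\eta>\eta_0$, put $\theta=\eta_0/\eta$ and use the point $\theta u(Z)+(1-\theta)w^*$ in the definition of $\mathcal E_{\eta_0}$, with $u,v$ as in Appendix A. Its squared distance from $2\eta_0\sigma Z$ is at most $\theta\|v(Z)\|^2+c_w^2$. Hence

$$\mathcal E_{\eta_0}(F)+\frac{\eta_0L^2}{t^2}\le\mathcal E_\eta(F)+\frac{c_w^2}{2\eta_0}+\frac{\eta_0L^2}{t^2}=\mathcal E_\eta(F)+\frac{\sqrt2c_wL}t .$$

Take the infimum over $\eta$. ∎

## Appendix C: Proof of Theorem 3

Here $g^k=\nabla F(\bar w^k)$, and $T_k(w)=\langle g^k,w\rangle-F^*(g^k)$ is the tangent to $F$ at $\bar w^k$. For $k\ge2$, convexity and $\beta$-smoothness give

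$$T_k(\bar w^{k-1})\le F(\bar w^{k-1})-\frac{\|g^k-g^{k-1}\|^2}{2\beta}.$$

Since $T_k$ is affine,

$$W_kF(\bar w^k)\le\omega_kT_k(w^k)+W_{k-1}F(\bar w^{k-1})-\frac{W_{k-1}}{2\beta}\|g^k-g^{k-1}\|^2 .$$

Also $W_1F(\bar w^1)=\omega_1T_1(w^1)$. For $k\ge2$,

$$\frac{W_{k-1}}{2\omega_k^2}=\frac{t(t+3)(k-1)(k+2)}{8(k+1)^2}\ge\frac{t^2}{18}\ge\eta\beta .$$

Summing over $k$ gives $F(\hat w)\le Q+\eta\omega_1^2\|g^1\|^2$. We have $\|g^1\|=\|\nabla F(0)\|\le\beta c_w$ and $\omega_1\le4/t^2$, so the last term is at most $\beta c_w^2/t^2$.

Finally, $\theta_k^2\le\frac32\omega_k$, and $\omega_k\le3/5$ when $t\ge2$. Each $g^k$ is a Lipschitz function of the earlier noise. So Lemma 2 applies. ∎

## Appendix D: Proof of Theorem 4

**Curvature of the potential.** Put $y_0=\sigma^2\sqrt D$ and $\psi(y)=(y_+^2+y_0^2)^{1/4}$, so that $\Psi(S)=\sqrt2c_w\psi(\|S\|^2-\sigma^2D)$. The function $\psi$ is continuously differentiable and constant for $y\le0$. For $y>0$,

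$$\psi'(y)=\frac{y}{2(y^2+y_0^2)^{3/4}}\le\frac1{2y_0^{1/2}},\qquad \psi''(y)=\frac{2y_0^2-y^2}{4(y^2+y_0^2)^{7/4}}\le\frac1{2y_0^{3/2}}.$$

Moreover, $\psi''$ is positive only where $\|S\|^2\le(\sqrt D+\sqrt2)y_0$. Off the sphere $\|S\|^2=\sigma^2D$, the Hessian of $\Psi$ is $\sqrt2c_w(2\psi'\mathrm I+4\psi''SS^\top)$. Its largest eigenvalue is at most

$$\sqrt2c_wy_0^{-1/2}\big(1+2\sqrt D+2\sqrt2\big)\le\Lambda:=9c_wD^{1/4}/\sigma .$$

The gradient of $\Psi$ is continuous and bounded. Hence $\Psi$, and with it every $\Psi_k$, satisfies

$$\Psi_k(S+x)\le\Psi_k(S)+\langle\nabla\Psi_k(S),x\rangle+\tfrac\Lambda2\|x\|^2 .$$

**Telescoping.** The vector $\xi^k/t$ has covariance $(\sigma^2/t)\mathrm I$. Conditionally on the past,

$$\mathbb E\Psi_k(S_k)=\Psi_{k-1}(S_{k-1}+g^k/t)\le\Psi_{k-1}(S_{k-1})-\frac{\langle g^k,w^k\rangle}t+\frac{\Lambda L^2}{2t^2}.$$

Define $G$ and $Z$ as in Appendix A, so that $S_t=G-\sigma Z$. Since $g^k\in\partial F(w^k)$, convexity of $F$ and $F^*$ gives $F(\hat w)\le\frac1t\sum_k\langle g^k,w^k\rangle-F^*(G)$. Therefore

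$$\mathbb EF(\hat w)\le\mathbb E\big[\Psi(\sigma Z)-\Psi(S_t)-F^*(G)\big]+\frac{\Lambda L^2}{2t}.$$

Write $\|S_t\|^2-\sigma^2D=X+Y$, where

$$X=\|G\|^2-2\sigma\langle G,Z\rangle,\qquad Y=\sigma^2(\|Z\|^2-D).$$

Then $\psi(X+Y)\ge\sqrt{X_+}-\sqrt{|Y|}$. Since $\mathbb EY^2=2y_0^2$, Jensen's inequality gives

$$\mathbb E\psi(Y)+\mathbb E\sqrt{|Y|}\le(3^{1/4}+2^{1/4})\sqrt{y_0}.$$

It follows that

$$\mathbb EF(\hat w)\le\mathbb E\big[-F^*(G)-\sqrt2c_w\sqrt{X_+}\big]+4c_w\sigma D^{1/4}+\frac{\Lambda L^2}{2t}. \tag{8}$$

**Comparison with every $\eta$.** We bound the bracket in (8) for each outcome.

If $X\ge\|G\|^2/2$, the bracket is at most $F_{\min}$, because $-F^*(G)\le F_{\min}+c_w\|G\|$.

Otherwise $2\sigma\langle G,Z\rangle-\|G\|^2/2>0$. Adding $\eta$ times this quantity to the bound $-F^*(G)\le F(u)-\langle G,u\rangle$ shows that, for all $u$ and all $\eta>0$,

$$-F^*(G)\le F(u)-\langle G,u-2\eta\sigma Z\rangle-\frac\eta2\|G\|^2\le F(u)+\frac{\|u-2\eta\sigma Z\|^2}{2\eta}.$$

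In both cases the bracket is at most the minimum of the last expression over $u$. Its expectation is thus at most $F_{\min}+\mathcal E_\eta(F)$ for every $\eta$. Substituting in (8) proves the theorem. ∎

## Appendix E: Proof of Lemma 3

**Construction.** Let $N_*=m\kappa/c_1$, which is at most $nm$. To *mark* a record is to add $\frac12\min\{m,c_1/\kappa\}\,h$ to its loss. If $N$ records are marked, then $\tau=N/(2\max\{1,N_*\})$.

Each of the first $n'$ agents independently marks its first $k$ records with probability $q$, and otherwise marks none. The parameters are as follows.

| Case | Condition | $(n',k,q)$ |
|---|---|---|
| (a) | $N_*<64$ | $(1,1,1)$ |
| (b) | $N_*\ge\max\{64,n\}$ | $(n,\lfloor N_*/n\rfloor,1)$ |
| (c) | $64\le N_*<n$ | $(n,1,N_*/(2n))$ |

In cases (a) and (b), $\tau\in[1/128,1/2]$ always. In case (c), Chebyshev's inequality gives $N\in[N_*/4,3N_*/4]$ with probability at least $1-8/N_*\ge7/8$. This proves item 1. By (1), $\zeta N_*^2/n=2\kappa^2/\sigma^2$.

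**Product form.** Each agent $i\le n'$ has two possible datasets, indexed by $x_i\in\{0,1\}$. As a reference law, use the protocol in which each such agent draws every message from the average of its two conditional laws. The transcript density is then $\prod_i\pi_i^{x_i}$, where $\pi_i^x$ is the product of the densities of agent $i$'s messages.

Thus $P_0$ has density $\prod_i\pi_i^0$, and $P$ has density $\prod_i((1-q)\pi_i^0+q\pi_i^1)$. Let $P_i^x$ be the transcript law conditional on $x_i=x$, and put

$$Y_i=\ln\big(1-q+q\pi_i^1/\pi_i^0\big).$$

Where the densities are positive, $Y_i=\ln(dP/dP_i^0)$ and $\sum_iY_i=\ln(dP/dP_0)$.

**Protocols of type (A).** All these laws are mutually absolutely continuous, so

$$\mathrm{KL}(P\|P_0)=\sum_i\mathrm{KL}(P\|P_i^0).$$

If $q=1$, group privacy bounds each term by $k^2\zeta$. In case (c), joint convexity of the $\chi^2$ divergence and the Rényi bound of order 2 give

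$$\mathrm{KL}(P\|P_i^0)\le\chi^2(P\|P_i^0)=q^2\chi^2(P_i^1\|P_i^0)\le q^2(e^{2\zeta}-1)\le4q^2\zeta .$$

The total is at most $\zeta\le1/10$ in case (a), and at most $\zeta N_*^2/n$ otherwise. Take $P'=P$.

**Protocols of type (B).** We have $k\epsilon\le1/5$. This is immediate if $k=1$. In case (b), the bound $\kappa\le2\sigma\sqrt D\le2\sigma\sqrt n$ gives $k\le2\sqrt{2/\zeta}=1/(5\epsilon)$.

By group privacy, $P_i^0$ and $P_i^1$ satisfy the DP inequality in both directions with parameters $k\epsilon$ and $\delta'=\delta(e^{k\epsilon}-1)/(e^\epsilon-1)$. For $E=\{\pi_i^1>e^{2k\epsilon}\pi_i^0\}$, this yields $P_i^1(E)\le e^{-k\epsilon}P_i^1(E)+\delta'$. Hence

$$P_i^0(E)\le P_i^1(E)\le e^{k\epsilon}\delta/\epsilon .$$

The same holds with 0 and 1 exchanged. So the event $H_i=\{|\ln(\pi_i^1/\pi_i^0)|\le2k\epsilon\}$ fails with probability at most $\delta_0=1/(100n^2)$ under each of $P_i^0$, $P_i^1$ and $P$.

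On $H_i$ we have $-2qk\epsilon\le Y_i\le q(e^{2k\epsilon}-1)$, so $|Y_i|\le a:=\frac52qk\epsilon\le\frac12$. Using $y\le1-e^{-y}+y^2$ for $|y|\le1/2$,

$$\mathbb E_P[Y_i\mathbf 1_{H_i}]\le P(H_i)-P_i^0(H_i)+a^2\le\delta_0+a^2 .$$

Let $H=\bigcap_iH_i$ and $P'=P(\cdot\mid H)$. Then $P(H^c)\le n\delta_0\le0.01$, which gives the total variation bound. Replacing $H_i$ by $H$ changes each expectation above by at most $n\delta_0/2$. With $J=n'(qk)^2$, we conclude that

$$\mathrm{KL}(P'\|P_0)\le\frac{n'a^2+0.015}{0.99}+\ln\frac1{0.99}\le7\epsilon^2J+0.03\le\max\{1/10,\;10\epsilon^2J\}.$$

In case (a), $J=1$ and the bound is $1/10$. Otherwise $J\le N_*^2/n$ and $10\epsilon^2\le\zeta$, so the bound is at most $I$. ∎

## Appendix F: Proof of Theorem 5

We use two tools. First, Lemma 3 and the variational formula for KL divergence give, for every event $E$ and every $x>0$,

$$x\big(P(E)-\tfrac1{64}\big)\le I+\ln\big(1+(e^x-1)P_0(E)\big). \tag{9}$$

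By concavity of the logarithm, (9) remains true when $h$ and $E$ depend on a random parameter and both probabilities are averaged over it.

Second, let $\Theta$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Every 1-Lipschitz $f$ satisfies $\mathbb Ee^{x(f(\Theta)-\mathbb Ef(\Theta))}\le e^{x^2}$ for all real $x$. For $D\ge2$ this is Herbst's bound with the log-Sobolev constant $D-1$ of the unit sphere [19, Ch. 5]. For $D=1$ it is Hoeffding's lemma. Consequently, for $x\ge0$,

$$\Pr\big[f(\Theta)\le\mathbb Ef(\Theta)-x\big]\le e^{-x^2/4},\qquad \operatorname{Var}f(\Theta)\le2. \tag{10}$$

Let $r_0$ be the supremum in the theorem, which we may assume finite, and fix $r>1024r_0$. It suffices to prove $\mathcal E(\Phi)\le307r$.

**Step 1: flattening $\Phi$.** Let $\Gamma=\{\Phi\le r\}$ and $b=\operatorname{dist}(0,\Gamma)$. Using the point of $\Gamma$ nearest to 0 in Definition 2 gives $\mathcal E(\Phi)\le r+2b\sigma\sqrt D$. We may therefore assume $b\sigma\sqrt D>r$. Put

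$$\kappa=\min\{nc_1,2r/b\}\le2\sigma\sqrt D,\qquad \Phi_\kappa(w)=\min_v\{\Phi(v)+\kappa\|w-v\|\}.$$

The function $\Phi_\kappa$ is convex and $\kappa$-Lipschitz, and $0\le\Phi_\kappa\le\Phi$.

Its sublevel set $\{\Phi_\kappa\le r\}$ lies in $B=\{w:\operatorname{dist}(w,\Gamma)\le b/2\}$. Indeed, if $\kappa=nc_1$ then $\Phi_\kappa=\Phi$. Otherwise the minimizing $v$ lies in $\Gamma$ and is within $r/\kappa=b/2$ of $w$.

**Step 2: some sphere meets $B$ with substantial probability.** Draw $U$ uniformly from the orthogonal group. Apply Lemma 3 to the all-zero input with $h(w)=\Phi_\kappa(Uw)$.

Whenever $\tau\in[1/128,1]$, the input belongs to $\mathcal C(\Phi)$, so $\mathbb E\Phi_\kappa(U\hat w)\le128r_0<r/8$. By Markov's inequality, the overall probability that $U\hat w\in B$ is at least $(7/8)^2=49/64$.

Let $q_0$ be the probability of the same event on the all-zero input, where $\hat w$ is independent of $U$. The set $B$ is convex and omits 0, so it is disjoint from $-B$. Hence $q_0\le1/2$.

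Now apply (9) three times.

- With $x=\ln3$ it gives $I\ge\frac34\ln3-\ln2>1/8$, so $I=2\kappa^2/\sigma^2$.
- Letting $x\to\infty$ shows that $q_0>0$.
- With $x=\ln(1/q_0)$ it gives $\ln(1/q_0)\le\frac43(I+\ln2)\le9I$.

On the all-zero input, the law of $U\hat w$ is a mixture of the laws of $s\Theta$. So some $s>0$ satisfies $\Pr[s\Theta\in B]\ge e^{-9I}$.

**Step 3: from the sphere to the envelope.** Let $\mu(s)=\mathbb E\operatorname{dist}(s\Theta,\Gamma)$. This function is convex, and $\mu(s)\ge\mu(0)=b$ by Jensen's inequality. For the $s$ found above, (10) gives $\mu(s)-b/2\le6s\sqrt I$. Therefore

$$b\le\mu(s)\le12s\sqrt I .$$

Put $s_0=b/(12\sqrt I)$, so that $s_0\le s$. Convexity gives $\mu(s_0)\le b+(s_0/s)\mu(s)\le2b$.

Take $\Theta=\sqrt D\,Z/\|Z\|$. Then $\mathbb E\|Z-\Theta\|^2\le\mathbb E(\|Z\|^2-D)^2/D=2$. With the variance bound in (10) and $I>1/8$, this yields

$$\big(\mathbb E\operatorname{dist}(s_0Z,\Gamma)^2\big)^{1/2}\le2b+2\sqrt2\,s_0\le3b .$$

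In Definition 2, choose $\eta=s_0/(2\sigma)$ and let $u$ be the projection of $s_0Z$ onto $\Gamma$. Then

$$\mathcal E(\Phi)\le r+\frac{9b^2\sigma}{s_0}=r+108\sqrt2\,b\kappa\le307r .$$

Letting $r$ decrease to $1024r_0$ completes the proof. ∎

## Appendix G: Proof of Theorem 6

Take $C=2^{92}$ and $c=2^{-22}$. Put $\vartheta=2^{-10}K^{-1/2}$ and $\kappa=\vartheta\sigma D^{1/4}$. The assumptions give

$$2^{13}K\sigma\le\kappa\le\min\{nc_1,2\sigma\sqrt D\}.$$

Suppose the theorem fails. Then every input with a minimizer of norm $c_w$ has error at most

$$K\mathcal E(F)+2^{-12}c_w\kappa. \tag{11}$$

Call an outcome of Lemma 3 *good* if $\tau\in[1/128,1]$.

**Step 1: accuracy on rank-one problems forces a long output.** Draw a uniform unit vector $v$. Apply Lemma 3 to the all-zero input with

$$h(w)=\kappa\,(c_w-\langle v,w\rangle)_+ .$$

Here $I=2\kappa^2/\sigma^2\ge1$.

For a good outcome, (6) gives $\mathcal E(F)\le2c_w\sigma$, so (11) is at most $2^{-11}c_w\kappa$. An output with $\langle v,\hat w\rangle<c_w/2$ has excess objective above $2^{-8}c_w\kappa$. By Markov's inequality, with probability at least $49/64$ the outcome is good and $\langle v,\hat w\rangle\ge c_w/2$.

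Put $M=c_w\sqrt D/(16\sqrt I)$ and

$$E=\{\langle v,\hat w\rangle\ge c_w/2,\ \|\hat w\|\le M\}.$$

On the all-zero input, $v$ is independent of $\hat w$, so (10) gives $P_0(E)\le e^{-16I}$. Then (9) with $x=16I$ gives $P(E)\le1/8+1/64$.

Hence, with probability at least $5/8$, the outcome is good and $\|\hat w\|>M$. Fix a vector $v$ and a good input on which $\Pr[\|\hat w\|>M]\ge5/8$. Its losses are $c_1/2$-Lipschitz.

**Step 2: a long output is costly on a nearby problem.** Apply Lemma 3 to this input with

$$h'(w)=\tfrac\sigma5\|w-c_wv\|.$$

The KL bound is now $1/10$. By Pinsker's inequality, the new outcome is good and $\|\hat w\|>M$ with probability at least

$$\frac58-\sqrt{\frac1{20}}-\frac1{64}-\frac18>\frac14 .$$

So there is a fixed input with objective $F=\tau h+\tau'h'$, where $\tau,\tau'\in[1/128,1]$, on which $\Pr[\|\hat w\|>M]\ge1/4$.

This objective has minimum 0 at $c_wv$, and $\mathcal E(F)\le F(0)\le2c_w\kappa$. By (11), its error is at most $3Kc_w\kappa$.

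On the other hand, $M=c_wD^{1/4}/(16\sqrt2\,\vartheta)\ge2c_w$, so $M-c_w\ge c_wD^{1/4}/(46\vartheta)$. The error is therefore at least

$$\frac14\cdot\frac1{128}\cdot\frac\sigma5\cdot\frac{c_wD^{1/4}}{46\,\vartheta}=\frac{2^{20}K}{117760}\,c_w\kappa>8Kc_w\kappa .$$

This contradiction proves the theorem. ∎
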